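\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{\textsc{FedClock}: When One Scalar Can Replace\\ Control Variates in Agnostic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated methods that converge linearly under heterogeneous data and partial participation store extra model-sized vectors, such as control variates. The recent \textsc{FedeRage} algorithm suggests a leaner design: a server that only averages, scalar weights on the gradients, and one extra scalar per message. We study how fast such \emph{scalar methods} can minimize a prescribed smooth, strongly convex objective, given exact gradients and exact arithmetic. The answer is governed by the modulus of continuity $\omega$ of the Hessians. Let $J$ be the number of iterations that the Newton-type error recursion $r\mapsto r\omega(r)/2$ needs to reach $\eps$. We give an algorithm, \textsc{FedClock}, that reaches accuracy $\eps$ in $(C\log(1/\eps)/J)^J$ rounds under any unknown participation law, in any dimension. Conversely, if even one client is missing from each round, then $2^{cJ}$ steps are necessary, even when all weights are arbitrary real numbers chosen with full knowledge of the losses. This gives a dichotomy. Under the standard assumption of Lipschitz gradients, the complexity is polynomial in $1/\eps$, exponentially worse than with one extra vector. Under any vanishing modulus it is $\eps^{-o(1)}$, and for Lipschitz Hessians it is at most $\exp(\cO((\log\log(1/\eps))^2))$.
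\end{abstract}

\begin{IEEEkeywords}
Federated learning, control variates, client heterogeneity, partial participation, step-size schedules, lower bounds.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{I}{n} federated learning (FL), a server fits one model to data that remain with $N$ clients. Federated Averaging (FedAvg)~\cite{FedAvg} does this with very little state. The current model is the only object carried from one round to the next, and the server replaces it by the mean of the replies that arrive.

Two kinds of heterogeneity make this economy costly. Because the \emph{data} differ, the clients' gradients do not vanish at the optimum; only their weighted sum does. Because \emph{availability} differs, each round sees only part of that sum, selected by a law that nobody knows. An iterate at the optimum is therefore pushed away from it, and in a biased direction. The established remedy is to remember the missing gradients in additional model-sized vectors~\cite{SCAFFOLD,MIFA,FOCUS}.

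Rahimi and Kalogerias~\cite{FedeRage} argue for a different design. Their algorithm \textsc{FedeRage} keeps the averaging server, multiplies each local gradient by a scalar risk weight, and adds one scalar to each message. They present this as a lighter alternative to the control variates of SCAFFOLD. Their guarantee is an $\cO(1/\sqrt T)$ rate for a risk-averse objective that still depends on the participation law. This leaves a basic question open: \emph{can scalars do the work of control variates?} In other words, can some choice of scalar weights remove both the bias and the slow convergence?

\subsection{Prior Work}

\noindent\emph{Methods with vector memory.} SCAFFOLD~\cite{SCAFFOLD} converges linearly under uniform sampling when gradients are exact. MIFA~\cite{MIFA} stores the latest update of each client. FOCUS~\cite{FOCUS} uses gradient tracking to converge linearly under unknown participation. The need for extra vectors has also been studied for fixed-point iterations built from resolvents~\cite{Ryu,MalitskyTam}.

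\noindent\emph{Methods with scalar weights.} FedAU~\cite{FedAU} removes participation bias by learning scalar weights. Incremental and reshuffled gradient methods reach distance $\eps$ in $\widetilde{\cO}(1/\eps)$ passes~\cite{GOP,Mishchenko}. Extrapolation~\cite{Mangold}, or symmetric orderings combined with momentum~\cite{ShawWhalley}, cancel the leading error term. The known lower bounds concern FedAvg itself~\cite{SCAFFOLD} or shuffling with a constant step size~\cite{SafranShamir,Cha}. The work closest to ours is that of Rajput, Lee and Papailiopoulos~\cite{Rajput}. They show that instance-dependent orderings converge exponentially fast in dimension one when second derivatives are smooth, and that no ordering does so in high dimension. To our knowledge, all published dimension-free guarantees for scalar methods on general heterogeneous losses are polynomial in $1/\eps$, even with Lipschitz Hessians.

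\noindent\emph{Signed and irregular schedules.} Lower bounds for conventional step sizes do not settle our question, since irregular or negative steps can change what an iteration achieves~\cite{Silver,Negative}. High-order splitting methods rely on negative steps~\cite{BCM}, and for linear flows their length can be polylogarithmic in the accuracy~\cite{POLY}. For nonlinear losses, however, each further order of a splitting method requires a further derivative.

\subsection{Motivation for \textsc{FedClock}}

A vector that cannot be stored can be recomputed. Suppose that some sequence of steps adds a vector $a$ to the model. We can shrink the model, add $a$, take a tiny gradient step, subtract $a$, and expand again. The net effect is to add $\nabla f_i(a)$. Each level of nesting doubles the length of the schedule, so the method is efficient only if few levels are needed. Newton's method needs few levels when the Hessian is continuous. We show that a whole Newton step can be carried out in this way, and also that the exponential cost of nesting cannot be avoided.

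Computing and then undoing a value is Bennett's idea~\cite{Bennett}, and it underlies register programs for algebraic formulas~\cite{BenOrCleve}. Vanishing parameters were used to save registers in~\cite{BIZ}. We also borrow the normalization of push-sum~\cite{PushSum}, the error estimate for inexact Newton steps~\cite{DES}, and the use of smooth gates that reveal coordinates in order~\cite{CDHS}.

\smallskip
\noindent\textbf{\textit{Contributions---}}
\begin{itemize}[leftmargin=.5cm]
\item \emph{Convergence of \textsc{FedClock}.} With stateless clients, plain averaging and one data-independent scalar, the last iterate converges faster than any polynomial whenever the Hessians are uniformly continuous (Theorem~\ref{thm:upper}). The schedule does not depend on the dimension or on the participation law.
\item \emph{A lower bound for all scalar weights.} On one explicit instance, no real weights, however adaptive, avoid a cost exponential in $J$ (Theorem~\ref{thm:lower}). This holds even if $N-1$ clients take part in every round, and it survives any averaging or extrapolation of the iterates.
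\item \emph{A dichotomy.} The complexity of scalar methods is subpolynomial in $1/\eps$ if and only if the Hessian modulus vanishes at zero (Corollary~\ref{cor:dichotomy} and Table~\ref{tab:rates}).
\end{itemize}
These are results about what the algorithm class can do in exact arithmetic. We do not propose \textsc{FedClock} as a practical method; see Remark~\ref{rem:price}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Hessians} & $J$ & \textbf{Necessary} & \textbf{Sufficient}\\
\midrule
bounded only & $\lceil\Lambda\rceil$ & $\eps^{-c}$ & $\eps^{-C}$\\
uniformly continuous & $o(\Lambda)$ & $2^{cJ}$ & $\eps^{-o(1)}$\\
$\nu$-H\"older, $0<\nu\le1$ & $\lceil\log(1+\nu\Lambda)/\log(1+\nu)\rceil$ & $(1+\nu\Lambda)^{c/\nu}$ & $\Lambda^{\cO(\log\Lambda)}$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Steps for a scalar method to reach distance $\eps$, with $\Lambda=\log_2(1/\eps)$.}
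\label{tab:rates}
\end{table}

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} defines scalar methods and Section~\ref{sec:approach} describes the protocol. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Definition}\label{sec:problem}

Client $i\in[N]$ holds a loss $f_i:\R^d\to\R$ and can evaluate its gradient exactly. The designer fixes a probability vector $w$, for instance the uniform one. The goal is a point within distance $\eps$ of
\begin{equation}\label{eq:objective}
\boxed{\;\theta^*=\operatorname*{argmin}_{\theta\in\R^d}\Big\{F(\theta):=\sum_{i=1}^N w_if_i(\theta)\Big\}.\;}
\end{equation}
The weights $w$ are unrelated to how often the clients participate. Norms are Euclidean norms or the induced operator norms, unless marked otherwise.

\subsection{The Random Access Model}

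We use the Random Access Model (RAM) of~\cite{RAM}, in the variable-size form of~\cite{FedeRage}. Every client hears each broadcast and prepares a reply. In round $t$, only the replies of a nonempty set $S^t\subseteq[N]$ arrive, and the server broadcasts their plain average. The sets $S^t$ are i.i.d.\ with an unknown law $\mathcal R$. We assume that $\pi:=\min_i\mathbb P(i\in S^t)$ is positive, since otherwise some loss is never observed. Each client knows its own index.

\subsection{Scalar Methods}

A \emph{scalar method} produces iterates
\begin{equation}\label{eq:scalar}
\boxed{\;x_0=0,\qquad x_{t+1}=\lambda_tx_t-\sum_{i\in S^t}\eta_{t,i}\nabla f_i(x_t),\;}
\end{equation}
and outputs a point in their linear span. The coefficients $\lambda_t$ and $\eta_{t,i}$ are arbitrary real numbers, and we place no restriction on how they are computed.

With exact gradients and one local step per round, \eqref{eq:scalar} contains FedAvg, FedAU and \textsc{FedeRage}. It allows weight decay, and projection onto a ball centered at the origin, because both are rescalings. It also contains these algorithms with any number of local steps when one client is heard per round; then $t$ counts local steps.

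The essential restriction is that \eqref{eq:scalar} carries only one vector. With a second vector, one could hold the model fixed, accumulate $\nabla F$ as the clients appear, and run gradient descent. That takes $\cO(\log(1/\eps))$ rounds in expectation.

\section{Proposed Approach: \textsc{FedClock}}\label{sec:approach}

A \emph{schedule} of length $n$ is a list of instructions $(i_j,\lambda_j,\eta_j)$, $j\in[n]$, fixed before training. Instruction $j$ is the map $x\mapsto\lambda_jx-\eta_j\nabla f_{i_j}(x)$. Section~\ref{sec:upper} constructs a good schedule. Here we show how to execute any schedule through the RAM.

Algorithm~\ref{alg:clock} has the message format of \textsc{FedeRage}, namely a model and a scalar $\beta$. We use the scalar as a clock. It tells the clients which instruction is pending, whether the designated client was heard, and how much its reply was diluted by averaging. Clients keep nothing between rounds.

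\begin{algorithm}[h]
\caption{Federated Averaging with a Scalar Clock (\textsc{FedClock})}
\label{alg:clock}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\hat\theta=0$, $\hat\beta=2$; schedule $(i_j,\lambda_j,\eta_j)_{j\in[n]}$; idle weight $\delta\in(0,1)$.
\For{$t=1,2,\dots$}
\For{each client $i$} \Comment{\textbf{\textit{Local update}}}
\State $j\gets\lfloor\hat\beta/2\rfloor$, \quad $\vartheta\gets\hat\beta-2j$, \quad $x\gets\hat\theta/(\vartheta+(1-\vartheta)\delta)$.
\State \textbf{if} $\vartheta>0$ \textbf{then} $j\gets j+1$.
\State $(\theta_i,\beta_i)\gets\begin{cases}(x,\;2n+1)&\text{if }j=n+1,\\ (\lambda_jx-\eta_j\nabla f_i(x),\;2j+1)&\text{if }j\le n\text{ and }i=i_j,\\ (\delta x,\;2j)&\text{otherwise.}\end{cases}$
\EndFor
\State Server \textbf{broadcasts} $(\hat\theta,\hat\beta)\gets|S^t|^{-1}\sum_{i\in S^t}(\theta_i,\beta_i)$. \Comment{\textbf{\textit{Global communication}}}
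\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textbf{Execution of a Schedule}]\label{lem:exec}
Let instruction $j\le n$ be pending in round $t$. If $i_j\notin S^t$, then $j$ and the decoded model $x$ do not change. If $i_j\in S^t$, then $j$ increases by one and $x$ becomes
\[
(1-\varrho)\big(\lambda_jx-\eta_j\nabla f_{i_j}(x)\big)+\varrho\,x\qquad\text{for some }\varrho\in[0,N\delta].
\]
From the round after the last instruction onwards, $\hat\theta$ equals the final decoded model.
\end{lemma}
\begin{proof}
If $i_j\notin S^t$, the average is $(\delta x,2j)$, which decodes to $x$ and $j$. Otherwise, put $\vartheta=1/|S^t|\ge1/N$. Then
\[
\hat\beta=2j+\vartheta,\qquad \hat\theta=\vartheta\big(\lambda_jx-\eta_j\nabla f_{i_j}(x)\big)+(1-\vartheta)\delta x.
\]
Decoding gives the claim with $\varrho=(1-\vartheta)\delta/(\vartheta+(1-\vartheta)\delta)$. Finally, $(x,2n+1)$ decodes to $x$ and $j=n+1$, so this state is stationary.
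\end{proof}

The decoded models therefore obey~\eqref{eq:scalar}, and \textsc{FedClock} is a scalar method. Its clock depends on the participation sequence but not on the losses, so no gradient is hidden in the digits of $\beta$.

\section{Convergence for Smooth Losses}\label{sec:upper}

\begin{assumption}[\textbf{Smoothness and Strong Convexity}]\label{as:smooth}
Each $f_i$ is twice continuously differentiable, with $\|\nabla^2f_i\|\le L$ everywhere and $\|\nabla f_i(0)\|\le G$. Moreover, $\nabla^2F\succeq\mu I$ everywhere, where $\mu>0$. We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[\textbf{Hessian Modulus}]\label{as:modulus}
For a nondecreasing concave function $\omega:(0,\infty)\to(0,1]$,
\[
\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le2L\,\omega(\|x-x'\|)\qquad\text{for all }i\text{ and all }x\ne x'.
\]
\end{assumption}

The choice $\omega\equiv1$ adds nothing to Assumption~\ref{as:smooth}. After a change of units, $\nu$-H\"older Hessians correspond to $\omega(r)=\min\{1,r^\nu\}$. The case $\nu=1$ includes regularized logistic regression.

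For $\eps\in(0,1/2]$, put $\Lambda=\log_2(1/\eps)$ and define the \emph{Newton count} $J$ by
\begin{equation}\label{eq:J}
r_0=1,\qquad r_{j+1}=\tfrac12r_j\,\omega(r_j),\qquad J=\min\{j:r_j\le\eps\}.
\end{equation}
Then $1\le J\le\lceil\Lambda\rceil\le2\Lambda$.

In this section the parameters $(N,w,\mu,L,G,\omega)$ are fixed. An \emph{instance} is a tuple of losses, in any dimension, that satisfies both assumptions. The word \emph{uniform} always includes uniformity over all instances.

\subsection{Preliminary Lemmata}

A \emph{program} of length at most $n$ is a composition of scalings $x\mapsto\lambda x$ and at most $n$ gradient steps $x\mapsto x-\eta\nabla f_i(x)$. Its coefficients and indices may not depend on the instance. A program started at $0$ is a schedule of length at most $n$, since each scaling can be merged into the preceding gradient step.

A \emph{rule} $\Psi$ assigns a map $\R^d\to\R^d$ to each instance. Rules converge if they converge uniformly on each ball $\|x\|\le B$. Let $\cost(\Psi)$ be the least $n$ such that $\Psi$ is a limit of programs of length at most $n$. For an instance-dependent vector $a$, let $\cost[a]$ be the cost of the translation $x\mapsto x+a$. In particular, $\cost[0]=0$.

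\begin{lemma}[\textbf{Calculus of Costs}]\label{lem:calculus}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A rule of finite cost is uniformly bounded on each ball.
\item A limit of rules of cost at most $n$ has cost at most $n$.
\item $\cost(\Psi\circ\Psi')\le\cost(\Psi)+\cost(\Psi')$.
\item $\cost[a+a']\le\cost[a]+\cost[a']$, and $\cost[\tau a]\le\cost[a]$ for each fixed $\tau\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Assumption~\ref{as:smooth}, each program $P$ has a uniform Lipschitz constant $L_P$ and a uniformly bounded value $P(0)$. This gives (a). A diagonal argument gives (b).

For (c), fix a ball and $\delta>0$. By (a), $\Psi'$ maps this ball into a fixed second ball. Choose a program $P$ within $\delta$ of $\Psi$ on the second ball. Then choose a program $P'$ within $\delta/(1+L_P)$ of $\Psi'$ on the first. For $x$ in the first ball,
\[
\|P(P'x)-\Psi(\Psi'x)\|\le L_P\|P'x-\Psi'x\|+\|P(\Psi'x)-\Psi(\Psi'x)\|\le2\delta.
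\]
Part (d) follows from (c), since $x+\tau a=\tau(x/\tau+a)$ for $\tau\neq0$.
\end{proof}

The next lemma adds a control variate to the model without storing it.

\begin{lemma}[\textbf{Recomputed Gradients}]\label{lem:grad}
For $I\subseteq[N]$ and fixed real numbers $\tau_0$ and $(\tau_i)_{i\in I}$,
\[
\cost\Big[\tau_0a+\sum_{i\in I}\tau_i\nabla f_i(a)\Big]\le2\cost[a]+|I|.
\]
\end{lemma}
\begin{proof}
We may assume that $\cost[a]$ is finite, so $a$ is uniformly bounded. Let $x$ range over a ball and let $\delta>0$ be small. Scale by $\delta$ and translate by $a$, which gives $a+\delta x$.

Next, take one gradient step with $\eta=-\delta\tau_i$ for each $i\in I$. Every point visited is within $\cO(\delta)$ of $a$. Since the gradients are Lipschitz, the result is
\[
a+\delta\Big(x+\sum_{i\in I}\tau_i\nabla f_i(a)\Big)+\cO(\delta^2),
\]
uniformly. Translate by $-(1-\delta\tau_0)a$ and scale by $1/\delta$. The resulting rule has cost at most $2\cost[a]+|I|$, and it converges to the desired translation as $\delta\to0$. Lemma~\ref{lem:calculus}(b) concludes the proof.
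\end{proof}

Nesting Lemma~\ref{lem:grad} to solve a linear system would double the cost at every iteration. The next lemma has a cost that is only linear in the number of iterations.

\begin{lemma}[\textbf{Polynomials in the Hessian}]\label{lem:poly}
Suppose that $\omega(0+)=0$. For every fixed real polynomial $q$ of degree less than $k$,
\[
\cost\big[q(\nabla^2F(a))\,\nabla F(a)\big]\le(k-1)N\,(3\cost[a]+2)+k\,(2\cost[a]+N).
\]
\end{lemma}
\begin{proof}
Assume again that $\cost[a]$ is finite. Write $A_i=\nabla^2f_i(a)$, $A=\sum_iw_iA_i$ and $g=\nabla F(a)$.

\emph{(i) One client.} Fix $\eta\in\R$. Map $x$ to $a+\delta x$ and take a gradient step on $f_i$ with step size $\eta$. Then translate by $-(a-\eta\nabla f_i(a))$ and scale by $1/\delta$. By Lemma~\ref{lem:grad}, this costs at most $3\cost[a]+2$. The result is
\[
x-\eta\,\frac{\nabla f_i(a+\delta x)-\nabla f_i(a)}{\delta}.
\]
For $\|x\|\le B$, it is within $2|\eta|LB\,\omega(\delta B)$ of $(I-\eta A_i)x$. Letting $\delta\to0$ shows that the linear map $I-\eta A_i$ has cost at most $3\cost[a]+2$.

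\emph{(ii) All clients.} For $h>0$, the linear map
\[
U_h=(I-hw_NA_N)\cdots(I-hw_1A_1)
\]
therefore has cost at most $N(3\cost[a]+2)$. As $h\to0$, we have $U_h\to I$ and $(I-U_h)/h\to A$ uniformly.

\emph{(iii) Horner's rule.} Expand $q((1-z)/h)=\sum_{l<k}\tau_lz^l$. The coefficients $\tau_l$ depend only on $q$ and $h$. Translate by $\tau_{k-1}g$, apply $U_h$, translate by $\tau_{k-2}g$, and continue, ending with the translation by $\tau_0g$. This uses $k-1$ applications of $U_h$ and $k$ translations, and each translation costs at most $2\cost[a]+N$. The composite rule is exactly
\[
x\longmapsto U_h^{k-1}x+q\big((I-U_h)/h\big)\,g.
\]
As $h\to0$, it converges to $x\mapsto x+q(A)g$. Lemma~\ref{lem:calculus}(b) gives the claim.
\end{proof}

\subsection{The Convergence Theorem}

\begin{theorem}[\textbf{Convergence of \textsc{FedClock}}]\label{thm:upper}
There is a constant $C=C(N,\mu,L,G,\omega)$ with the following property. For each $\eps\in(0,1/2]$, there are an idle weight $\delta$ and a schedule of length
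\[
\boxed{\;n\le\Big(\frac{C\log_2(1/\eps)}{J}\Big)^{J}\;}
\]
that do not depend on the instance, the dimension or $\mathcal R$. Under Assumptions~\ref{as:smooth} and~\ref{as:modulus}, Algorithm~\ref{alg:clock} satisfies $\|\hat\theta-\theta^*\|\le\eps$ in every round from the one after its last instruction onwards. This holds for every participation sequence. Under the RAM, the expected index of that round is at most $1+n/\pi$.
\end{theorem}
\begin{proof}
Write $m(a)=\cost[a]+N$, so that $m(0)=N$. Call $a$ \emph{$r$-accurate} if $\|a-\theta^*\|\le r$ on every instance.

\emph{(i) Gradient stages.} The map $a\mapsto a-\nabla F(a)/L$ multiplies the distance to $\theta^*$ by at most $1-1/\kappa$. By Lemma~\ref{lem:grad}, it multiplies $m$ by at most $2$. Hence any constant-factor gain in accuracy costs a constant factor in $m$. Since $\|\theta^*\|\le G/\mu$, there is a $1$-accurate vector with $m\le C$.

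If $\omega(0+)>0$, then $J\ge\Lambda/\log_2(2/\omega(0+))$. In that case $\cO(\Lambda)$ gradient stages give an $\eps/3$-accurate vector with $m\le C^J\le(2C\Lambda/J)^J$, and we proceed to step (iv). In steps (ii) and (iii), assume that $\omega(0+)=0$.

\emph{(ii) Newton stages.} Let $a$ be $r$-accurate, and put $A=\nabla^2F(a)$ and $k=\lceil\sqrt\kappa\ln(2/\omega(r))\rceil$. The standard Chebyshev estimate~\cite{Saad} gives a polynomial $q$ of degree less than $k$ with
\[
|1-zq(z)|\le2e^{-2k/\sqrt\kappa}\le\omega(r)\le 1\qquad\text{for }z\in[\mu,L].
\]
In particular, $\|q(A)\|\le2/\mu$. Assumption~\ref{as:modulus} gives $\|\nabla F(a)-A(a-\theta^*)\|\le2L\omega(r)r$. Thus $a'=a-q(A)\nabla F(a)$ satisfies
\[
\|a'-\theta^*\|\le\|I-q(A)A\|\,r+2L\omega(r)r\,\|q(A)\|\le5\kappa\,\omega(r)\,r.
\]
Lemmata~\ref{lem:calculus} and~\ref{lem:poly} give $m(a')\le5kN\,m(a)$. After $\lceil\kappa\ln(10\kappa)\rceil$ further gradient stages, the vector is $r\omega(r)/2$-accurate. In total, $m$ has grown by a factor of at most $C\log_2(2/\omega(r))$.

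\emph{(iii) Total cost.} Apply (ii) with $r=r_0,\dots,r_{J-1}$, and then gain a further factor $3$ by (i). This gives an $\eps/3$-accurate vector $a$ with
\[
m(a)\le C^{J+1}\prod_{j<J}\log_2\frac{r_j}{r_{j+1}}\le C^{J+1}\Big(\frac{\log_2(1/r_J)}{J}\Big)^J,
\]
by the inequality of arithmetic and geometric means. Concavity gives $\omega(r)\ge\omega(1)r$ for $r\le1$. Since $r_{J-1}>\eps$, it follows that $r_J\ge\omega(1)\eps^2/2$. Hence $m(a)\le(C\Lambda/J)^J$ after enlarging $C$.

\emph{(iv) Execution.} By the definition of $\cost[a]$, some schedule of length $n\le m(a)$ maps $0$ to within $\eps/3$ of $a$ on every instance. Fix this schedule. By Lemma~\ref{lem:exec}, Algorithm~\ref{alg:clock} executes it with each coefficient perturbed by $\cO(\delta)$. The iterates are uniformly bounded and the gradients are $L$-Lipschitz. Induction over the $n$ instructions therefore shows that the endpoint moves by $\cO(\delta)$, uniformly. Choose $\delta$ so that it moves by at most $\eps/3$.

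Each instruction waits a geometric number of rounds with mean at most $1/\pi$. This gives the last claim.
\end{proof}

\begin{remark}[\textbf{The Price of Recomputation}]\label{rem:price}
The limits in Lemmata~\ref{lem:grad} and~\ref{lem:poly} produce signed coefficients of very different magnitudes. Theorem~\ref{thm:upper} therefore needs exact gradients and high-precision arithmetic. It saves vectors, and it does not claim to save bits. Its constant is exponential in $\kappa\log\kappa$. One consequence is that a polynomial lower bound for scalar methods with Lipschitz Hessians must restrict the coefficients or invoke noise.
\end{remark}

\section{A Lower Bound for All Scalar Methods}\label{sec:lower}

We now show that a cost exponential in $J$ is unavoidable. The hard instance has blocks of coordinates at geometrically or faster decreasing scales. A block receives input only when all earlier blocks are nearly correct. A step that omits a client damages those earlier blocks, and we show that repairing the damage takes more work than the step itself performed. This amplification compounds across the blocks.

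Throughout, $N\ge2$ and $w_i=1/N$. Constants, including those in $\cO(\cdot)$, depend only on $N$.

\subsection{The Hard Instance}

Let $v_1,\dots,v_N\in\R^{N-1}$ be the unit vertices of a centered regular simplex. They sum to zero, and any $N-1$ of them are linearly independent. Write $z=(p,u,y)\in\R\times\R^{N-1}\times\R$ and $\be=(1,0,0)$.

Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. In any dimension, put $\chi(\cdot)=\chi_0(\|\cdot\|^2)$. Define
\[
\psi_i(z)=\chi(z)\,\big(p+\langle v_i,u\rangle(1+y)\big).
\]
Choose $C_0\ge1$ that bounds $\|\nabla\psi_i\|$, the product $2\sup|\chi_0'|\sup|\psi_i|$, and the second and third derivatives of $(z',z)\mapsto\chi(z')\psi_i(z)$. It can be chosen independently of the dimension of $z'$. Put $c_0=1/(10C_0)$ and define the scales
\begin{equation}\label{eq:scales}
\rho_1=1,\qquad b_k=c_0\,\omega(\rho_k),\qquad s_k=b_k\rho_k,\qquad\rho_{k+1}=b_ks_k/4\le\rho_k/4.
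\end{equation}

A model $x=(z_1,\dots,z_K)$ consists of $K$ blocks. Put
\[
\theta^*=(s_1\be,\dots,s_K\be),\qquad
d_k(x)=\Big(\sum_{j\le k}\|z_j-s_j\be\|^2\Big)^{1/2},\qquad
\Phi_k(x)=\chi_0\big(d_{k-1}(x)^2/\rho_k^2\big),
\]
where $d_0=0$. The function $\Phi_k$ is the gate of block $k$. The losses are
\begin{equation}\label{eq:hard}
\boxed{\;f_i(x)=\tfrac12\|x\|^2-h_i(x),\qquad h_i=\sum_{k=1}^KH_{i,k},\qquad H_{i,k}(x)=b_k\rho_k^2\,\Phi_k(x)\,\psi_i(z_k/\rho_k).\;}
\end{equation}
The gate $\Phi_k$ is locally constant outside the shell $\mathcal T_k=\{x:\rho_k\le d_{k-1}(x)\le2\rho_k\}$. These shells are pairwise disjoint, because $d_k$ is nondecreasing in $k$ and $2\rho_{k+1}<\rho_k$.

\begin{lemma}[\textbf{Regularity}]\label{lem:regular}
Each loss in~\eqref{eq:hard} is smooth and satisfies $\frac12I\preceq\nabla^2f_i\preceq\frac32I$. Assumptions~\ref{as:smooth} and~\ref{as:modulus} hold with $(\mu,L,G)=(\frac12,\frac32,1)$, and $\theta^*$ minimizes $F$.
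\end{lemma}
\begin{proof}
By scaling, $\|\nabla^2H_{i,k}\|\le C_0b_k\le1/10$. For $r=\|x-x'\|>0$, we also have
\[
\|\nabla^2H_{i,k}(x)-\nabla^2H_{i,k}(x')\|\le2C_0b_k\min\{1,r/\rho_k\}\le\omega(r)/5.
\]
The last step uses $\omega(\rho)\min\{1,r/\rho\}\le\omega(r)$, which follows from monotonicity and concavity.

Split $\nabla^2H_{i,k}$ into its $(k,k)$ block and a remainder. The block obeys the same two bounds, and the remainder obeys twice those bounds. The blocks sum to a block-diagonal matrix. The remainder vanishes outside $\mathcal T_k$, so at most one remainder is nonzero at each point. Therefore
\[
\|\nabla^2h_i\|\le\tfrac3{10},\qquad
\|\nabla^2h_i(x)-\nabla^2h_i(x')\|\le\big(\tfrac15+\tfrac25+\tfrac25\big)\,\omega(r)=\omega(r).
\]

All gates equal $1$ near $\theta^*$, and $\nabla\psi_i(b_k\be)=(1,v_i,0)$. Thus block $k$ of $\nabla f_i(\theta^*)$ is $-s_k(0,v_i,0)$, and these vectors sum to zero over $i$. Finally, $\|\nabla f_i(\theta^*)\|=\|\theta^*\|\le1/5$, so $\|\nabla f_i(0)\|\le\frac52\|\theta^*\|\le1$.
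\end{proof}

For $0\le k\le K$, call $x$ \emph{$k$-close} if $d_k(x)\le2\rho_{k+1}$. Every point is $0$-close. A $k$-close point is also $j$-close for each $j\le k$.

\begin{lemma}[\textbf{Gradient of One Block}]\label{lem:block}
Let $j\in[K]$ and $\zeta=z_j/s_j$.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is not $(j-1)$-close, then $\nabla_{z_j}h_i(x)=0$.
\item For every $x$ there are scalars $\xi_i\in[-1,1]$ such that
\[
\nabla_{z_j}h_i(x)=s_j\Phi_j(x)\big[\nabla\psi_i(b_j\zeta)+\xi_i(\zeta-\be)\big].
\]
\item If $x$ is $k$-close with $k\ge j$, then $\Phi_j(x)=1$ and $\|\zeta-\be\|\le2b_j\,4^{-(k+1-j)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The terms $H_{i,k}$ with $k<j$ do not involve $z_j$. In case (a), the terms with $k\ge j$ vanish near $x$.

For (b), the term $k=j$ contributes $s_j\Phi_j(x)\nabla\psi_i(b_j\zeta)$. A term $k>j$ contributes
\[
2b_k\,\chi_0'\big(d_{k-1}(x)^2/\rho_k^2\big)\,\psi_i(z_k/\rho_k)\,(z_j-s_j\be).
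\]
Its scalar factor is at most $C_0b_k\le1$ in absolute value. It is nonzero only if $x\in\mathcal T_k$, which holds for at most one $k$. In that event $d_{j-1}(x)\le2\rho_k\le\rho_j$, so $\Phi_j(x)=1$.

For (c), use $d_k(x)\le2\rho_{k+1}\le2\cdot4^{-(k-j)}\rho_{j+1}$ together with~\eqref{eq:scales}.
\end{proof}

\subsection{The Cost of Repair}

Fix any trajectory~\eqref{eq:scalar} with $S^t\ne[N]$ for all $t$. Set $\eta_{t,i}=0$ for $i\notin S^t$, so that each vector $\eta_t\in\R^N$ has a zero entry. With $\bar\lambda_t=\lambda_t-\sum_i\eta_{t,i}$, the recursion becomes
\[
x_{t+1}=\bar\lambda_tx_t+\sum_i\eta_{t,i}\nabla h_i(x_t).
\]
Call a time $t$ $k$-close if $x_t$ is $k$-close. For $t<t'$, define
\[
\alpha(t,t')=\prod_{s=t}^{t'-1}\bar\lambda_s,\qquad
\gamma(t,t')=\eta_t\prod_{s=t+1}^{t'-1}\bar\lambda_s,\qquad
\sigma(t,t')=|\alpha(t,t')-1|+\|\gamma(t,t')\|_1.
\]
We call $\sigma(t,t')$ the \emph{size} of the interval. It measures the net rescaling over the interval and the surviving weight of its first step.

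Let $t_0<\dots<t_n$ be consecutive $(j-1)$-close times, and let $\zeta_l$ be block $j$ of $x_{t_l}$, divided by $s_j$. By Lemma~\ref{lem:block}(a), the block is only rescaled at the times in between. Lemma~\ref{lem:block}(b) then gives
\begin{equation}\label{eq:local}
\zeta_{l+1}=\alpha_l\zeta_l+\sum_i\gamma_{l,i}\big[\nabla\psi_i(b\zeta_l)+\xi_{l,i}\Delta_l\big],\qquad\Delta_l:=\zeta_l-\be.
\end{equation}
Here $b=b_j\le1/10$, $|\xi_{l,i}|\le1$, $\alpha_l=\alpha(t_l,t_{l+1})$ and $\gamma_l=\Phi_j(x_{t_l})\,\gamma(t_l,t_{l+1})$. We call the transition from $\zeta_l$ to $\zeta_{l+1}$ \emph{move} $l$, and define its size as
\begin{equation}\label{eq:subsize}
\sigma_l:=|\alpha_l-1|+\|\gamma_l\|_1\le\sigma(t_l,t_{l+1}).
\end{equation}
For $\zeta=(p,u,y)$ with $\|\zeta-\be\|\le1$, we have
\begin{equation}\label{eq:field}
\nabla\psi_i(b\zeta)=\big(1,\;(1+by)v_i,\;b\langle v_i,u\rangle\big).
\end{equation}

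\begin{lemma}[\textbf{Size and Displacement}]\label{lem:size}
There are constants $c_1\in(0,1]$ and $C_1\ge1$ such that the following hold in~\eqref{eq:local}.
\begin{enumerate}[label=(\alph*)]
\item Suppose that a run of consecutive moves has total size $V\le c_1$, and that $\|\Delta_l\|\le\tau\le1$ at one of its points. Then $\|\Delta_l\|\le C_1(\tau+V)$ at all of its points.
\item If $\|\Delta_l\|\le c_1$, then $\sigma_l\le C_1\|\Delta_{l+1}-\Delta_l\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\nabla\psi_i$ is bounded, $\|\Delta_{l+1}-\Delta_l\|\le C\sigma_l(1+\|\Delta_l\|)$. A move therefore multiplies $1+\|\Delta_l\|$ by a factor in $[1-C\sigma_l,1+C\sigma_l]$. If $CV\le1/2$, any two values of $1+\|\Delta_l\|$ in the run differ by a factor of at most $e^{2CV}$. This proves (a).

The support of $\gamma_l$ is a proper subset $S$ of $[N]$. The vector $\be$ and the vectors $(1,v_i,0)$, $i\in S$, are linearly independent, and there are finitely many such sets $S$. By~\eqref{eq:field},
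\[
\|\Delta_{l+1}-\Delta_l\|\ge\Big\|(\alpha_l-1)\be+\sum_i\gamma_{l,i}(1,v_i,0)\Big\|-C\sigma_l\|\Delta_l\|\ge\big(c-C\|\Delta_l\|\big)\,\sigma_l.
\]
This proves (b).
\end{proof}

We weigh sizes by $\varphi(\sigma)=\min\{\sigma,\sigma_*\}^{1/2}$, where $\sigma_*$ is a small constant. This function is nondecreasing and subadditive. The next lemma is the core of the argument.

\begin{lemma}[\textbf{Amplification}]\label{lem:amplify}
The constant $\sigma_*\in(0,1/8]$ can be chosen so that the following holds. Let $0<\sigma\le\sigma_*$, and suppose that~\eqref{eq:local} satisfies
\begin{equation}\label{eq:hyp}
\|\Delta_0\|,\ \|\Delta_n\|\le b\sigma^3,\qquad
\sigma\le\Big|\prod_{l=0}^{n-1}\alpha_l-1\Big|+\|\gamma_0\|_1\prod_{l=1}^{n-1}|\alpha_l|.
\end{equation}
Then
\[
\sum_{l=0}^{n-1}\varphi(\sigma_l)\ge2\,(\sigma_*/\sigma)^{1/16}\sqrt\sigma.
\]
\end{lemma}
\begin{proof}
Put $W=\sigma^{3/4}$, so that $\sigma^3=W^4$. The constants below do not depend on $\sigma_*$, which we take sufficiently small.

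\emph{(i) Two large groups.} Suppose that the moves can be split into two groups, each of total size at least $W$. By subadditivity,
\[
\sum_l\varphi(\sigma_l)\ge2\varphi(W)=2\sqrt\sigma\,\min\{\sigma^{-1/4},\sigma_*/\sigma\}^{1/2}\ge2\,(\sigma_*/\sigma)^{1/8}\sqrt\sigma,
\]
and we are done. Assume from now on that there is no such split.

\emph{(ii) The total size is small.} We claim that
\begin{equation}\label{eq:small}
\sum_l\sigma_l=\cO(W),\qquad\max_l\|\Delta_l\|=\cO(W).
\end{equation}
The first bound is clear if $\sum_l\sigma_l<W$. Otherwise, let $l$ be the first index with $\sigma_0+\dots+\sigma_l\ge W$. The moves before move $l$ have total size less than $W$. So do the moves after it, since there is no split. Apply Lemma~\ref{lem:size}(a) to these two runs, using the bounds on $\Delta_0$ and $\Delta_n$. This gives $\|\Delta_l\|,\|\Delta_{l+1}\|=\cO(W)$. Lemma~\ref{lem:size}(b) then gives $\sigma_l=\cO(W)$, which proves the first bound. The second follows from Lemma~\ref{lem:size}(a) applied to the whole run.

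\emph{(iii) No move has a large gradient weight.} Write $\zeta_l=(p_l,u_l,bY_l)$ and $g_l=\sum_i\gamma_{l,i}v_i$. Since $\gamma_l$ has a zero entry, $\|g_l\|\ge c\|\gamma_l\|_1$. By~\eqref{eq:local}, \eqref{eq:field} and~\eqref{eq:small},
\begin{align}
p_{l+1}-p_l&=(\alpha_l-1)+\textstyle\sum_i\gamma_{l,i}+\cO(\sigma_lW),\label{eq:p}\\
u_{l+1}-u_l&=g_l+\cO(\sigma_lW),\label{eq:u}\\
Y_{l+1}-Y_l&=\langle g_l,u_l\rangle+\cO(\sigma_l|Y_l|).\label{eq:y}
\end{align}
We have $|Y_0|\le W^4$. Summing~\eqref{eq:y} gives $\max_l|Y_l|\le\cO(W^2)+\cO(W)\max_l|Y_l|$, and hence $\max_l|Y_l|=\cO(W^2)$.

Consider the \emph{defect} $D_l=\frac12\|u_l\|^2-Y_l$. The first-order terms in~\eqref{eq:u} and~\eqref{eq:y} cancel, leaving
\[
D_{l+1}-D_l=\tfrac12\|g_l\|^2+\cO(\sigma_lW^2).
\]
The leading term is nonnegative whatever the signs of the weights. Since $|D_0|,|D_n|=\cO(W^4)$, summation gives $\sum_l\|g_l\|^2=\cO(W^3)$. Therefore
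\begin{equation}\label{eq:maxgamma}
\max_l\|\gamma_l\|_1=\cO(W^{3/2})=\cO(\sigma^{9/8}).
\end{equation}

\emph{(iv) The total gradient weight is large.} By~\eqref{eq:small}, and then by summing~\eqref{eq:p},
\[
\prod_l\alpha_l-1=\sum_l(\alpha_l-1)+\cO(W^2)=-\sum_{l,i}\gamma_{l,i}+\cO(W^2).
\]
Also $\prod_{l\ge1}|\alpha_l|\le2$. Hypothesis~\eqref{eq:hyp} now gives $\sigma\le3\sum_l\|\gamma_l\|_1+\cO(\sigma^{3/2})$, so $\sum_l\|\gamma_l\|_1\ge\sigma/4$.

By~\eqref{eq:maxgamma}, each $\|\gamma_l\|_1$ is at most $\sigma_*$. Consequently,
\[
\sum_l\varphi(\sigma_l)\ge\sum_l\|\gamma_l\|_1^{1/2}\ge\frac{\sum_l\|\gamma_l\|_1}{\max_l\|\gamma_l\|_1^{1/2}}\ge c\,\sigma^{-1/16}\sqrt\sigma.
\]
The claim follows once $2\sigma_*^{1/16}\le c$.
\end{proof}

Fix $\sigma_*$ as in Lemma~\ref{lem:amplify}. Choose $a\in(0,1/32]$ so that $\sigma_*^{2a}\ge1/2$.

\begin{lemma}[\textbf{Time Between Close Points}]\label{lem:time}
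If $t<t'$ are both $k$-close, then $t'-t\ge2^{ak}\,\varphi(\sigma(t,t'))$.
\end{lemma}
\begin{proof}
We use induction on $k$. Put $\sigma=\min\{\sigma(t,t'),\sigma_*\}$. We may assume that $\sigma>0$. Let $m=\lceil\log_4(2/\sigma^3)\rceil\ge1$. Since $\sigma\le1/8$, we have $4^m\le8/\sigma^3\le\sigma^{-4}$, and so $2^{am}\le\sigma^{-2a}$.

If $k<m$, which includes the case $k=0$, then $2^{ak}\sqrt\sigma\le\sigma^{1/2-2a}\le1\le t'-t$.

Otherwise, put $j=k+1-m\in[k]$. List all $(j-1)$-close times in the interval as $t=t_0<\dots<t_n=t'$, and consider~\eqref{eq:local} for block $j$. Lemma~\ref{lem:block}(c) gives $\|\Delta_0\|,\|\Delta_n\|\le2b_j4^{-m}\le b_j\sigma^3$, and also $\Phi_j(x_t)=1$. Hence
\[
\alpha(t,t')=\prod_l\alpha_l,\qquad\gamma(t,t')=\gamma_0\prod_{l\ge1}\alpha_l,
\]
and~\eqref{eq:hyp} holds. Apply the induction hypothesis at level $j-1=k-m$ to each subinterval. By~\eqref{eq:subsize} and Lemma~\ref{lem:amplify},
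\[
t'-t\ge2^{a(k-m)}\sum_l\varphi(\sigma_l)
\ge2^{ak}\sqrt\sigma\cdot2\sigma_*^{2a}\,(\sigma_*/\sigma)^{1/16-2a}
\ge2^{ak}\sqrt\sigma.\qedhere
\]
\end{proof}

\subsection{The Lower Bound and the Dichotomy}

\begin{theorem}[\textbf{Limits of Scalar Methods}]\label{thm:lower}
For every $N\ge2$ there are constants $c>0$ and $J_0$, depending only on $N$, with the following property. Let $\omega$ and $\eps$ have Newton count $J\ge J_0$. Then there is an instance in dimension at most $(N+1)J$, with uniform weights and individually strongly convex losses, that satisfies Assumptions~\ref{as:smooth} and~\ref{as:modulus} with $(\mu,L,G)=(\frac12,\frac32,1)$.

On this instance, consider any trajectory~\eqref{eq:scalar} with arbitrary real coefficients and arbitrary sets $S^t\ne[N]$. If the span of $x_0,\dots,x_T$ contains a point within distance $\eps$ of $\theta^*$, then
\[
\boxed{\;T\ge2^{cJ}.\;}
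\]
\end{theorem}
\begin{proof}
\emph{(i) The number of blocks.} Fix an integer $m_0\ge2$ with $2^{-m_0}\le c_0^2/4$. The map $\Theta(r)=r\omega(r)/2$ is increasing, and its $m_0$-fold iterate satisfies $\Theta^{m_0}(r)\le2^{-m_0}r\,\omega(r)^2$. By~\eqref{eq:scales}, $\rho_{k+1}\ge\Theta^{m_0}(\rho_k)$. Induction gives $s_k\ge\rho_{k+1}\ge r_{m_0k}$.

Take the instance~\eqref{eq:hard} with $K=\lfloor(J-1)/m_0\rfloor$ blocks. Then $s_K\ge r_{J-1}>\eps$. Lemma~\ref{lem:regular} verifies the assumptions.

\emph{(ii) Some iterate is close.} A point within $\eps$ of $\theta^*$ has a nonzero block $K$. If such a point lies in the span of the iterates, then some iterate has a nonzero block $K$. Since $x_0=0$, Lemma~\ref{lem:block}(a) shows that some time $t'<T$ is $(K-1)$-close.

\emph{(iii) Getting close takes long.} Put $c_2=\min\{c_1,1/(3C_1)\}$, and fix an integer $m_1\ge1$ with $2\cdot4^{-m_1}\le c_2$. For $J_0$ large enough, $j=K-m_1$ is at least $1$. List all $(j-1)$-close times up to $t'$ as $t_0<\dots<t_n=t'$, and consider~\eqref{eq:local} for block $j$.

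Block $j$ is still zero at time $t_0$, so $\|\Delta_0\|=1$. Lemma~\ref{lem:block}(c) gives $\|\Delta_n\|\le c_2$. If we had $\sum_l\sigma_l\le c_2$, then Lemma~\ref{lem:size}(a) would give $1\le2C_1c_2\le2/3$. Hence $\sum_l\sigma_l>c_2$. By Lemma~\ref{lem:time}, \eqref{eq:subsize} and subadditivity,
\[
T\ge\sum_l(t_{l+1}-t_l)\ge2^{a(j-1)}\sum_l\varphi(\sigma_l)\ge2^{a(K-m_1-1)}\varphi(c_2).
\]
This is at least $2^{cJ}$ with $c=a/(2m_0)$, provided that $J_0$ is large enough.
\end{proof}

Let $n_\omega(\eps)$ be the least number of steps in which a scalar method with $S^t\ne[N]$ can guarantee accuracy $\eps$. Here $N\ge2$, the weights are uniform, $(\mu,L,G)=(\frac12,\frac32,1)$, and the method may choose the sets $S^t$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for all small $\eps$,
\begin{equation}\label{eq:both}
cJ\;\le\;\log_2n_\omega(\eps)\;\le\;J\log_2(C\Lambda/J).
\end{equation}
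The same bounds hold for the expected number of rounds under any RAM with $\mathcal R([N])=0$, with $C$ then depending also on $\pi$.

\begin{corollary}[\textbf{Smoothness Dichotomy}]\label{cor:dichotomy}
As $\eps\to0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\omega(0+)>0$, and in particular under Assumption~\ref{as:smooth} alone, then $n_\omega(\eps)=\eps^{-\Theta(1)}$.
\item If $\omega(0+)=0$, then $n_\omega(\eps)=\eps^{-o(1)}$.
\item If $\omega(r)=\min\{1,r^\nu\}$ with $0<\nu\le1$, then for some $c=c(N)>0$,
\[
(1+\nu\Lambda)^{c/\nu}\le n_\omega(\eps)\le\exp\big(\cO((\log\Lambda)^2)\big).
\]
In particular, linear convergence is impossible when $\nu<c$.
\end{enumerate}
\end{corollary}
\begin{proof}
The ratio $r_{j+1}/r_j$ tends to $\omega(0+)/2$. Thus $J=\Theta(\Lambda)$ in case (a). In case (b), $J=o(\Lambda)$, and so $J\log(C\Lambda/J)=o(\Lambda)$. In case (c), induction gives $1+\nu\log_2(1/r_j)=(1+\nu)^j$, and so $J=\lceil\log(1+\nu\Lambda)/\log(1+\nu)\rceil$. Substitute these values into~\eqref{eq:both}.
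\end{proof}

\begin{remark}[\textbf{Scope of the Lower Bound}]
The instance in Theorem~\ref{thm:lower} is fixed before the weights are chosen. The bound therefore holds for every realization of a randomized method, and no amount of scalar communication can evade it. The condition $S^t\ne[N]$ is necessary, since full participation allows gradient descent. The theorem does not cover proximal steps, or rounds in which several clients each take several local steps. Those updates are not of the form~\eqref{eq:scalar}.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

For methods that keep only the model and weight gradients by scalars, the logarithm of the complexity lies between $cJ$ and $J\log_2(C\Lambda/J)$, where $J$ is the Newton count. Under Lipschitz gradients alone, no scalar weights can match the linear convergence that control variates provide. Under Lipschitz Hessians, one averaged scalar removes the participation bias and gives a quasi-polylogarithmic number of rounds, with no knowledge of the participation law.

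\smallskip
\noindent\textbf{Future Directions---}
\begin{itemize}[leftmargin=.5cm]
\item \emph{Sharp exponents.} The exponent in Corollary~\ref{cor:dichotomy}(a) is not determined. We also do not know whether polylogarithmically many steps suffice for Lipschitz Hessians.
\item \emph{Richer local computation.} It remains open whether Theorem~\ref{thm:lower} has an analogue for many stateless clients that may compute freely within a round.
\item \emph{Noise and precision.} The best rate with bounded coefficients, finite precision or inexact gradients would show how much of the speedup can be realized in practice.
\item \emph{Risk-averse objectives.} The hinge in the conditional value-at-risk is outside our assumptions. It is natural to ask whether a semismooth Newton step can play the role of Lemma~\ref{lem:poly} for the objective of~\cite{FedeRage}.
\end{itemize}

\end{document}
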